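\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheoremstyle{plaincolon}{3pt}{3pt}{\itshape}{}{\bfseries}{:}{.5em}{}
\theoremstyle{plaincolon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Div}{div}
\newcommand{\volg}{\mathrm{vol}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dBL}{d_{\mathrm{BL}}}

\begin{document}
\title{A Short Proof of Long-Time Convergence for Stochastic Lie-Bracket Approximations on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Abdelgalil, Krstic, and Poveda that their stochastic Lie-bracket algorithm on a compact manifold, run with a small fixed step, has a law that approaches the Gibbs measure up to a prescribed error and stays there, uniformly in the initial condition. The original proof passes through a stochastic differential equation, using a Wong--Zakai theorem and the mixing of the limiting diffusion. We instead expand a single step of the algorithm. The expansion shows that each eigenfunction of a weighted Laplacian is nearly an eigenfunction of the transition kernel, and a scalar recursion then controls all later steps. No stochastic calculus is used.
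\end{abstract}

\begin{IEEEkeywords}
Extremum Seeking, Zeroth-Order Optimization, Markov Chains on Manifolds.
\end{IEEEkeywords}

\section{INTRODUCTION}

\IEEEPARstart{E}{xtremum} seeking minimizes a function from its measured values by adding a probing signal to the dynamics \cite{krstic,durr,scheinker}. With periodic probing, the averaged system is typically a gradient flow, which can stall at a critical point that is not a global minimizer. To avoid this, Abdelgalil, Krstic, and Poveda \cite{akp} introduced the \emph{stochastic Lie-bracket approximation} (SLBA) algorithm, a random ODE on a compact manifold whose probing signal interpolates Brownian motion on a grid of step $\varepsilon$. Their main result \cite[Thm.~3]{akp} says that, for small fixed $\varepsilon$ and after a transient, the law of the sampled state remains close to a Gibbs measure. Their infinite-horizon optimization guarantees follow from it, because this measure concentrates near the global minimizers.

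The proof in \cite{akp}, which is the only one we know of, starts from a mean-square Wong--Zakai theorem for McShane interpolations, uniform in the initial condition and quoted from \cite{ikeda}. It then computes the generator of the limiting Stratonovich equation, invokes the smoothness of its transition density, derives $L^1$ decay for the Fokker--Planck equation from the spectral gap, and extends the resulting finite-horizon bound by the Chapman--Kolmogorov relation. Approximation of whole trajectories is, however, much more than a statement about laws requires.

On the other hand, numerical schemes for diffusions have long been analyzed by comparing one step with the generator, as in Trotter's approximation of semigroups \cite{trotter}. Long-time conclusions are then drawn from decay estimates for derivatives of solutions of the Kolmogorov equation \cite{talay,bharath} or, for stationary measures, from the Poisson equation \cite{mattingly} or convergence theorems for Feller processes \cite{schwarz}. Closest to our argument is the work of Lebeau and Michel on reversible random walks. They reduce a fixed-time diffusion limit to eigenfunctions of the limiting operator, by density and contraction in the supremum norm, and then use the spectral decomposition of the walk \cite[proof of Lemma~6.4]{lebeau}.

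In this paper we combine the one-step comparison with the reduction to eigenfunctions, and obtain a direct proof of \cite[Thm.~3]{akp} under the same hypotheses. The point is that, on an eigenfunction with eigenvalue $-\lambda<0$, one step acts as multiplication by $1-\lambda\varepsilon$ up to an error $O(\varepsilon^{3/2})$. Earlier errors are damped by the same factor, so their total is $O(\sqrt\varepsilon)$ after any number of steps. This replaces the Wong--Zakai theorem, the limiting diffusion, its transition density, and the Fokker--Planck estimate, and it needs no reversibility of the algorithm. The external input consists of two textbook facts on elliptic operators, stated in Section~\ref{sec:notation}.

No result of \cite{akp} is assumed. The one-step estimate is proved in full, from ingredients that are not ours: the Chen--Fliess expansion \cite{fliess}, McShane's computation of the mean area \cite{mcshane,ikeda}, and the vector-field identities in the proof of \cite[Thm.~2]{akp}.

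\section{NOTATION AND PRELIMINARIES}\label{sec:notation}

Throughout, $\M$ is a compact connected smooth manifold of dimension $n\ge1$ with empty boundary. Vector fields act on functions as derivations, so that $VV'\psi=V(V'\psi)$ and $[V,V']=VV'-V'V$. We write $\nu(\psi):=\int\psi\,\dd\nu$, and $\|\cdot\|_\infty$ for the supremum norm. A Markov kernel $P$ acts on bounded Borel functions by $P\psi(x):=\int\psi(y)P(x,\dd y)$, so $P1=1$ and $\|P\psi\|_\infty\le\|\psi\|_\infty$. Given a Riemannian metric, the set
$$
\Kcal:=\{\psi\in C(\M):\ \|\psi\|_\infty\le1,\ \mathrm{Lip}(\psi)\le1\}
$$
is compact in $C(\M)$ by the Arzel\`a--Ascoli theorem, and the bounded-Lipschitz distance is
$$
\dBL(\nu,\nu'):=\sup_{\psi\in\Kcal}|\nu(\psi)-\nu'(\psi)|.
$$

Let $\nu$ be a probability measure on $\M$ with a smooth positive density. Let $A$ be a second-order elliptic differential operator with smooth real coefficients that is symmetric and nonpositive on $C^\infty(\M)\subset L^2(\nu)$. We use the following classical facts.

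\smallskip
\noindent\textbf{(E1)} $L^2(\nu)$ has an orthonormal basis of smooth real functions $e_0,e_1,\dots$ with $Ae_j=-\lambda_je_j$ and $0\le\lambda_0\le\lambda_1\le\cdots$; see \cite[Thm.~8.3]{shubin}.

\smallskip
\noindent\textbf{(E2)} There is a constant $C_0$ such that every $u\in C^\infty(\M)$ satisfies $\|u\|_\infty\le C_0\|(I-A)^nu\|_{L^2(\nu)}$. This is the elliptic estimate followed by the Sobolev embedding $H^{2n}\subset C(\M)$; see, e.g., \cite[Prop.~3.1 and (5.1)]{mikhailets}.

\smallskip
As a consequence, \emph{the linear span of the $e_j$ is dense in $C(\M)$}. Indeed, let $u_N$ be the $N$-th partial sum of the expansion of a smooth $u$. By symmetry, $(I-A)^nu_N$ is the $N$-th partial sum for $(I-A)^nu$, so (E2) gives $\|u-u_N\|_\infty\to0$. Smooth functions are in turn dense in $C(\M)$.

\section{PROBLEM FORMULATION AND THE SLBA ALGORITHM}

We recall the setting of \cite{akp}. The data are an objective $\phi\in C^\infty(\M)$, a parameter $\kappa>0$, and smooth vector fields $f_1,\dots,f_r$ that span every tangent space. Give $\M$ the Riemannian metric $\langle\cdot,\cdot\rangle$ whose inverse is the positive definite tensor $\sum_if_i\otimes f_i$, with Levi-Civita connection $\nabla$ and volume measure $\volg$. Contraction with this tensor gives
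\begin{equation}\label{eq:metric}
\Grad\psi=\sum_{i=1}^r(f_i\psi)f_i,\qquad
\Delta\psi=\sum_{i=1}^r\big(f_i^2-\nabla_{f_i}f_i\big)\psi,
\end{equation}
since the $i$-th term of the second sum is $\Hess\psi(f_i,f_i)$. Define
$$
V_0:=-\frac1{2\kappa}\sum_{i=1}^r\nabla_{f_i}f_i
$$
and, for $1\le i\le r$,
$$
V_{2i-1}:=\frac{\cos\phi}{\sqrt\kappa}\,f_i,\qquad V_{2i}:=-\frac{\sin\phi}{\sqrt\kappa}\,f_i.
$$

The probing signal is built from the profiles
$$
U^1(s):=s+\frac{a}{2\pi}\sin(2\pi s),\qquad U^2(s):=s+\frac a\pi\sin^2(\pi s),
$$
where $a:=1+\sqrt{2\pi^2\kappa+1}$. Both equal $0$ at $s=0$ and $1$ at $s=1$. To $w\in\mathbb R^{2r}$ associate the path $z=z(\cdot\,;w):[0,1]\to\mathbb R^{2r}$ with components
\begin{equation}\label{eq:z}
(z^{2i-1},z^{2i}):=
\begin{cases}
(w^{2i-1}U^1,\ w^{2i}U^2), & b_i\ge0,\\
(w^{2i-1}U^2,\ w^{2i}U^1), & b_i<0,
\end{cases}
\end{equation}
where $b_i:=w^{2i-1}w^{2i}$. Let $W$ be a standard Brownian motion in $\mathbb R^{2r}$, let $\varepsilon>0$, and put $w_k:=W_{(k+1)\varepsilon}-W_{k\varepsilon}$. With $B_\varepsilon((k+s)\varepsilon):=W_{k\varepsilon}+z(s;w_k)$ for $s\in[0,1)$, the SLBA algorithm \cite[Eq.~(7)]{akp} reads
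\begin{equation}\label{eq:rode}
\dot x=V_0(x)+\sum_{\alpha=1}^{2r}V_\alpha(x)\,\dot B^\alpha_\varepsilon(t).
\end{equation}

Set $z^0(s):=\varepsilon s$. After rescaling time, one step of \eqref{eq:rode} becomes
\begin{equation}\label{eq:step}
y'(s)=\sum_{\alpha=0}^{2r}V_\alpha(y(s))\,(z^\alpha)'(s),\qquad y(0)=x,
\end{equation}
which has a unique solution on $[0,1]$ because $\M$ is compact. The map $\Psi_\varepsilon(x,w):=y(1)$ is Borel, being continuous on each of the finitely many Borel sets on which the branches in \eqref{eq:z} are fixed. The samples $X_k:=x(k\varepsilon)$ obey $X_{k+1}=\Psi_\varepsilon(X_k,w_k)$ with i.i.d.\ $w_k$. Hence they form a Markov chain with kernel
$$
P_\varepsilon\psi(x)=\E\,\psi(\Psi_\varepsilon(x,w)),\qquad w\sim\mathcal N(0,\varepsilon I_{2r}).
$$
The problem is to describe $P_\varepsilon^k(x,\cdot)$ for all large $k$.

\section{THE ONE-STEP EXPANSION AND THE GIBBS MEASURE}

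Let $\mu_\kappa$ be the Gibbs measure, i.e., the probability measure proportional to $e^{-2\kappa\phi}\,\volg$, and define the elliptic operator
\begin{equation}\label{eq:L}
\Lcal\psi:=\tfrac1{2\kappa}\Delta\psi-\langle\Grad\phi,\Grad\psi\rangle.
\end{equation}
Since $\Lcal\psi=\frac1{2\kappa}e^{2\kappa\phi}\Div(e^{-2\kappa\phi}\Grad\psi)$, the divergence theorem gives, for smooth $u$ and $v$,
$$
\mu_\kappa(u\,\Lcal v)=-\tfrac1{2\kappa}\,\mu_\kappa\big(\langle\Grad u,\Grad v\rangle\big).
$$
Thus $\Lcal$ is symmetric and nonpositive, and its kernel consists of the constants because $\M$ is connected. From now on, $e_j$ and $\lambda_j$ are given by (E1) with $A=\Lcal$ and $\nu=\mu_\kappa$. We may take $e_0=1$, and then
\begin{equation}\label{eq:modes}
\lambda_j\ge\lambda_1>0,\qquad\mu_\kappa(e_j)=0\qquad(j\ge1).
\end{equation}

The following lemma is the only property of the algorithm that we need.

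\begin{lemma}\label{lem:step}
For each $\psi\in C^\infty(\M)$ there is a constant $C_\psi$ such that
$$
\|P_\varepsilon\psi-\psi-\varepsilon\Lcal\psi\|_\infty\le C_\psi\,\varepsilon^{3/2}
$$
for all $\varepsilon\in(0,1]$. \hfill$\square$
\end{lemma}

\section{LONG-TIME BEHAVIOR OF THE ALGORITHM}

On an eigenfunction, Lemma~\ref{lem:step} can be iterated indefinitely, with an error that does not grow with the number of steps.

\begin{lemma}\label{lem:mode}
Let $j\ge1$ and $0<\varepsilon\le\min\{1,\lambda_j^{-1}\}$. Then
$$
\|P_\varepsilon^ke_j-(1-\lambda_j\varepsilon)^ke_j\|_\infty\le C_{e_j}\lambda_j^{-1}\sqrt\varepsilon
$$
for every integer $k\ge0$. \hfill$\square$
\end{lemma}

To a given accuracy, finitely many eigenfunctions account for all the test functions in $\Kcal$. This yields the main theorem.

\begin{theorem}[{\cite[Thm.~3]{akp}}]\label{thm:main}
Given $\kappa>0$ and $\delta>0$, one can find $T>0$ and $\varepsilon^*>0$ with the following property. If $0<\varepsilon\le\varepsilon^*$, then
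$$
\sup_{x\in\M}\dBL\big(P^k_\varepsilon(x,\cdot),\mu_\kappa\big)\le\delta
$$
for every integer $k\ge T/\varepsilon$, and $\dBL(\mu_\varepsilon,\mu_\kappa)\le\delta$ for every $P_\varepsilon$-invariant probability measure $\mu_\varepsilon$. \hfill$\square$
\end{theorem}

\begin{remark}\label{rem:T}
The proof in \cite{akp} produces a transient of the form $T=1+\lambda_1^{-1}\log(C/\delta)$, with $C$ independent of $\delta\in(0,1]$. This is not part of the statement, but our argument gives it too, as shown at the end of Section~\ref{sec:proofs}. \hfill$\square$
\end{remark}

\section{PROOFS}\label{sec:proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:step}:}
Greek indices run from $0$ to $2r$. Along \eqref{eq:step}, every smooth $u$ satisfies
$$
u(y(s))=u(x)+\sum_\alpha\int_0^s(V_\alpha u)(y)\,\dd z^\alpha.
$$
Applying this identity to $\psi$, and then twice more to the integrands, gives
\begin{multline}\label{eq:taylor}
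\psi(y(1))=\psi(x)+\sum_\alpha z^\alpha(1)\,V_\alpha\psi(x)\\
+\sum_{\alpha,\beta}J_{\alpha,\beta}\,V_\alpha V_\beta\psi(x)+R,
\end{multline}
where $J_{\alpha,\beta}:=\int_0^1z^\alpha\,\dd z^\beta$ and
$$
R:=\sum_{\alpha,\beta,\gamma}\int(V_\alpha V_\beta V_\gamma\psi)(y(s_1))\,\dd z^\alpha(s_1)\,\dd z^\beta(s_2)\,\dd z^\gamma(s_3),
$$
the integral being over $0<s_1<s_2<s_3<1$. The functions $V_\alpha V_\beta V_\gamma\psi$ are bounded, and $|(z^\alpha)'|\le\varepsilon+(1+a)|w|$. Since $\E|w|^3=O(\varepsilon^{3/2})$, we have $\E|R|=O(\varepsilon^{3/2})$ uniformly in $x$.

We now take the mean of each coefficient in \eqref{eq:taylor}. Call the sets $\{2i-1,2i\}$, $1\le i\le r$, \emph{pairs}.

(i) We have $z^0(1)=\varepsilon$ and $J_{0,0}=\varepsilon^2/2$. For $\alpha\ge1$, $z^\alpha(1)=w^\alpha$ has mean $0$, and $J_{\alpha,\alpha}=(w^\alpha)^2/2$ has mean $\varepsilon/2$.

(ii) Suppose that $\alpha\ne\beta$ and $\{\alpha,\beta\}$ is not a pair. Then some pair contains exactly one of $\alpha,\beta$. Negating both coordinates of $w$ in that pair preserves the law of $w$ and the branches in \eqref{eq:z}, and it negates $J_{\alpha,\beta}$. Hence $\E J_{\alpha,\beta}=0$.

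(iii) For the pairs, the choice of $a$ gives
\begin{align*}
\int_0^1U^1\,\dd U^2&=\int_0^1\Big(s+\frac a{2\pi}\sin2\pi s\Big)(1+a\sin2\pi s)\,\dd s\\
&=\frac12-\frac a{2\pi}+\frac{a^2}{4\pi}=\frac{1+\pi\kappa}2,
\end{align*}
and integration by parts gives $\int_0^1U^2\,\dd U^1=(1-\pi\kappa)/2$. On either branch of \eqref{eq:z}, therefore,
$$
J_{2i-1,2i}=\frac{b_i+\pi\kappa|b_i|}2,\qquad J_{2i,2i-1}=\frac{b_i-\pi\kappa|b_i|}2.
$$
As $\E b_i=0$ and $\E|b_i|=(\E|w^1|)^2=2\varepsilon/\pi$, their means are $\kappa\varepsilon$ and $-\kappa\varepsilon$, respectively.

It follows that $P_\varepsilon\psi=\psi+\varepsilon G\psi+O(\varepsilon^{3/2})$ uniformly on $\M$, where
$$
G:=V_0+\sum_{i=1}^r\Big(\tfrac12\big(V_{2i-1}^2+V_{2i}^2\big)+\kappa\,[V_{2i-1},V_{2i}]\Big).
$$
The product rule and $\cos^2\phi+\sin^2\phi=1$ give
$$
V_{2i-1}^2+V_{2i}^2=\kappa^{-1}f_i^2,\qquad\kappa\,[V_{2i-1},V_{2i}]=-(f_i\phi)f_i.
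$$
Thus $G=\frac1{2\kappa}\sum_i(f_i^2-\nabla_{f_i}f_i)-\sum_i(f_i\phi)f_i$, which is $\Lcal$ by \eqref{eq:metric}. \hfill$\blacksquare$

\smallskip
\noindent\textbf{Proof of Lemma~\ref{lem:mode}:}
Put $q:=1-\lambda_j\varepsilon\in[0,1)$ and $D_k:=P^k_\varepsilon e_j-q^ke_j$. Then $D_0=0$ and
$$
D_{k+1}=qD_k+P_\varepsilon^k(P_\varepsilon e_j-qe_j).
$$
Since $qe_j=e_j+\varepsilon\Lcal e_j$ and $P_\varepsilon^k$ does not increase the supremum norm, Lemma~\ref{lem:step} gives $\|D_{k+1}\|_\infty\le q\|D_k\|_\infty+C_{e_j}\varepsilon^{3/2}$. Hence $\|D_k\|_\infty\le C_{e_j}\varepsilon^{3/2}/(1-q)$ for all $k$, as claimed. \hfill$\blacksquare$

\smallskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
The set $\Kcal$ is compact and the span of the $e_j$ is dense in $C(\M)$. So there are $N\ge1$ and a finite set $S$ of functions $p=\sum_{j=0}^Nc_j(p)e_j$ such that each $\psi\in\Kcal$ satisfies $\|\psi-p\|_\infty<\delta/4$ for some $p\in S$. By \eqref{eq:modes}, $c_0(p)=\mu_\kappa(p)$. Let $\varepsilon\le\varepsilon_0:=\min\{1,\lambda_N^{-1}\}$. By Lemma~\ref{lem:mode}, for all $p\in S$ and $k\ge0$,
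\begin{align}
\|P_\varepsilon^kp-\mu_\kappa(p)\|_\infty
&\le\Big\|\sum_{j=1}^Nc_j(p)(1-\lambda_j\varepsilon)^ke_j\Big\|_\infty\!+C\sqrt\varepsilon\notag\\
&\le Ce^{-\lambda_1k\varepsilon}+C\sqrt\varepsilon,\label{eq:p}
\end{align}
where $C$ depends on $S$ but not on $k$ or $\varepsilon$. Choose $T>0$ and $\varepsilon^*\in(0,\varepsilon_0]$ so that $Ce^{-\lambda_1T}\le\delta/4$ and $C\sqrt{\varepsilon^*}\le\delta/4$. Replacing $p$ by $\psi$ changes the left side of \eqref{eq:p} by at most $\delta/2$. Therefore, for $\varepsilon\le\varepsilon^*$ and $k\ge T/\varepsilon$,
$$
|P_\varepsilon^k\psi(x)-\mu_\kappa(\psi)|\le\delta\qquad\text{for all }\psi\in\Kcal,\ x\in\M.
$$
This is the first assertion. The second follows by integrating in $x$ against $\mu_\varepsilon$, since $\mu_\varepsilon(P_\varepsilon^k\psi)=\mu_\varepsilon(\psi)$. \hfill$\blacksquare$

\smallskip
\noindent\textbf{Proof of Remark~\ref{rem:T}:}
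Let $\delta\le1$. After discarding unused elements of $S$, we have $\|p\|_{L^2(\mu_\kappa)}\le2$ for all $p\in S$. For $k\varepsilon\ge1$, (E2) and Parseval's identity bound the norm of the sum in \eqref{eq:p} by
$$
2C_0\max_{1\le j\le N}(1+\lambda_j)^ne^{-\lambda_jk\varepsilon}\le C_1e^{-\lambda_1(k\varepsilon-1)},
$$
where $C_1:=1+2C_0\sup_{\lambda\ge0}(1+\lambda)^ne^{-\lambda}$ does not depend on $\delta$. Hence the preceding proof works with $T=1+\lambda_1^{-1}\log(4C_1/\delta)$. \hfill$\blacksquare$

\section{CONCLUSIONS}

The infinite-horizon theorem for the SLBA algorithm follows from the mean of a second-order expansion of one step, a geometric series, and the density of the eigenfunctions of $\Lcal$. The argument concerns laws only, and does not give the mean-square approximation of trajectories in \cite[Thm.~1]{akp}, which it shows to be unnecessary for this purpose. Since the algorithm enters only through Lemma~\ref{lem:step}, the same conclusion holds for any family of Markov kernels that satisfies that lemma.

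\end{document}
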